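# The Price of Tipping a Strategic Random Network

Claude

*Autonomous unpublished manuscript*

## When Private Recommendations Can Replace Subsidies

**Abstract.** In the network formation model of Golub and Livne, $n$ identical agents can remain sparsely connected although welfare of order $n^2$ is available. This paper asks what a platform must spend to realize such welfare, using private recommendations and rewards for following them. Link probabilities are a CES function of efforts, with elasticity of substitution $\sigma\le1$. Without money, the expected number of friends per agent stays bounded. If $\sigma\ge1/5$, a budget of order $n^2$ is necessary. If $\sigma<1/5$ and the value of friends of friends lies in a fixed interval just below the equilibrium threshold, an expected budget that tends to zero is sufficient. The exponent of this budget approaches that of our lower bound as the interval shrinks.

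---

Golub and Livne (2010) study agents who choose how much to socialize. Each pays a quadratic cost with coefficient $c$ and gains $v_2$ from every friend of a friend. When $c/2<v_2<c$, the inefficiency is extreme. A planner would give each agent about $\sqrt n$ friends, producing total welfare of order $n^2$. In the symmetric equilibrium each agent has a bounded number of friends, and total welfare is of order $n$. A networking service can cure this by pushing $v_2$ above $c$.

Suppose the service cannot move $v_2$ or $c$. It can still tell each user privately how active to be, correlate these messages, and reward some of the users who comply. How much of the inefficiency survives? We study the *price of tipping*: the smallest expected payment that sustains welfare of order $n^2$ in some equilibrium.

The answer turns on the function that converts two efforts into a link probability, although this function has no effect on the symmetric equilibrium network. We take it to have constant elasticity of substitution (CES) $\sigma\in(0,1]$. The product form used by Golub and Livne is the case $\sigma=1$. When $\sigma$ is small, a link depends mostly on its less active end.

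The first main result extends the inefficiency far beyond symmetric equilibrium. For every such $\sigma$, every correlated equilibrium has a bounded expected number of friends per agent. If $\sigma\ge1/5$, the price of tipping is of order $n^2$, the same order as paying every agent directly.

The second main result shows that the constant $1/5$ cannot be improved. If $\sigma<1/5$ and $v_2$ is close enough to $c$, the price of tipping tends to zero. How close is enough does not depend on $n$. The platform pays a bounded sum, to a bounded number of agents, in an event of vanishing probability. Uncertainty about who is more active than whom carries the incentive from that event to the whole population. Table 1 collects the results.

| | Expected friends per agent under a bounded budget | Price of tipping |
|---|---|---|
| $1/2\le\sigma\le1$ | bounded | order $n^2$ |
| $1/5\le\sigma<1/2$ | $O\big(n^{(1-2\sigma)/(1+\sigma)}\big)$; any smaller exponent is attainable\* | order $n^2$ |
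| $\sigma<1/5$ | order $\sqrt n$ is attainable\* | tends to zero\* |

*Table 1. Results for $c/2<v_2<c$. A star marks a statement proved for $v_2$ sufficiently close to $c$.*

Section 1 discusses earlier work and Section 2 sets out the model. Section 3 gives the lower bounds and Section 4 the construction. Section 5 treats public announcements and committed agents, and Section 6 concludes. Proofs are in the appendix.

## 1 Related Literature

The game, its two regimes, and the thresholds $c/2$ and $c$ are due to Golub and Livne (2010), who build on Cabrales, Calvó-Armengol, and Zenou (2011). Arieli, Baumann, and Hann-Caruthers (2025) give another strategic foundation for random graphs. Our question differs from theirs in allowing arbitrary correlation of play, together with payments.

Measuring an outcome by the nonnegative payments needed to support it follows Monderer and Tennenholtz (2004), who relate free implementation to the correlated equilibria of Aumann (1974). Augustine et al. (2011) study subsidies that enforce efficient equilibria in network design games. Dasaratha and Shah (2026) compare subsidies to actions and to links when agents play a pure Nash equilibrium. In our setting, restricting the platform to publicly known pure profiles raises the price of tipping to order $n^2$ even where it would otherwise vanish.

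The idea of propagating incentives from a rare event along a chain of overlapping beliefs comes from Rubinstein (1989) and Kajii and Morris (1997). Halac, Lipnowski, and Rappoport (2021) and Morris, Oyama, and Takahashi (2022) combine such uncertainty with transfers to implement effort uniquely in binary-action coordination problems. Here the target is far from every correlated equilibrium of the unsubsidized game. The new element is a comparison between the rate at which a chain amplifies incentives and the rate at which overlapping friendships exhaust them.

Our lower bounds add up obedience constraints with suitable weights. This is the duality method of Hart and Schmeidler (1989) and Nau and McCardle (1990).

## 2 The Environment

**Basics.** Each of $n\ge3$ agents chooses an intensity $x_i\in[0,1]$. Links form independently, the link between $i$ and $j$ with probability $p_{ij}=p(x_i,x_j)$. For $\sigma\in(0,1]$, put $\gamma=1/\sigma-1$ and
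$$p(x,y)=\left(\frac{x^{-\gamma}+y^{-\gamma}}2\right)^{-1/\gamma},$$
with $p=0$ if either argument is zero. At $\gamma=0$ this means $\sqrt{xy}$, which becomes $xy$ after intensities are relabeled. Write $F_i=\sum_{j\ne i}p_{ij}$ for the expected number of friends of $i$ at the profile $\mathbf x$.

**Preferences.** A friend of a friend is an agent at distance exactly two. Utility is
$$u_i(\mathbf x)=\mathbb E\big[v_1\cdot\#\text{friends}+v_2\cdot\#\text{friends of friends}\big]-\frac c2F_i^2,$$
plus any money received. Throughout, $v_1>v_2$ and $c/2<v_2<c$.

**Timing.** The platform commits to a distribution over profiles and to nonnegative payments, which may depend on the profile drawn and on the intensities chosen. It draws $\mathbf x$ and tells agent $i$ only $x_i$. Agents then choose intensities and the network forms.

We call this a *scheme* if following the recommendations is a Bayesian equilibrium. Its *budget* $B$ is the expected total payment when everyone complies. Its *welfare* is $W=\mathbb E\sum_iu_i(\mathbf x)$, which excludes payments. The price of tipping $P_n(\delta)$ is the infimum of $B$ over schemes with $W\ge\delta n^2$.

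**Comments on the Modeling Assumptions.** First, every correlated equilibrium is a scheme with $B=0$. This includes all asymmetric and mixed Nash equilibria. By the revelation principle, richer messages add nothing.

Second, the platform observes intensities and selects the equilibrium. This strengthens the lower bounds. For the construction, it means that we claim existence of an equilibrium and not uniqueness.

Third, a budget of order $n^2$ always suffices when $\delta$ is small. If everyone plays $s/\sqrt n$, then $u_i/n\to v_2(1-e^{-s^2})-cs^2/2$, which is positive for small $s>0$. No deviation yields more than $v_1n$, so a reward of $v_1n$ per agent secures compliance.

## 3 Lower Bounds on the Budget

### 3.1 Small Budgets

The first result limits the number of friends that any budget can buy.

**Theorem 1.** *For each $\sigma\in(0,1]$ there is a constant $C$, depending only on $\sigma,c,v_1,v_2$, such that every scheme satisfies*
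$$\mathbb E\Big[\frac1n\sum_iF_i^{2+\gamma}\Big]\le C\big(1+n^{\gamma-1}B\big).$$

Setting $B=0$ shows that recommendations alone cannot move the threshold below $c$. With a bounded budget, the expected number of friends per agent is bounded if $\sigma\ge1/2$. If $\sigma<1/2$, it is at most of order
$$n^{(\gamma-1)/(\gamma+2)}=n^{(1-2\sigma)/(1+\sigma)}.$$

To see where $\gamma$ enters, note that a little more probability on the link $ij$ is worth at most $v_1+v_2F_j-cF_i$ to agent $i$. Averaged over the two ends, this is negative once degrees are large. However, the two ends do not have equal control of the link. If one is $L$ times as active as the other, a one percent change in her intensity has only $L^{-\gamma}$ times the effect. The more active end bears the marginal loss, and this asymmetry makes her cheap to compensate.

### 3.2 When Tipping Is Expensive

Theorem 1 gives a price of tipping of at least order $n^{2-\gamma/2}$. For $0<\gamma\le4$ the true price is much higher.

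**Theorem 2.** *Suppose that $1/5\le\sigma\le1$ or, more generally, that $\sigma\le1$ and $24(1/\sigma-5)\,v_2<c-v_2$. For every $\delta>0$ there is $\delta'>0$ such that $P_n(\delta)\ge\delta'n^2$ for all large $n$.*

Under these conditions, a platform with a budget of $o(n^2)$ realizes a vanishing share of the available welfare.

The additional force is overlap. A group socializing at intensity $\xi$ can have only about $\xi^{-2}$ members before all of them are within two steps of each other. Further links then bring few new friends of friends. The total incentives such a group can carry are therefore at most of order $\xi^{-4}$.

## 4 Tipping with a Vanishing Budget

We now show that the boundaries $1/2$ and $1/5$ are both exact.

**Theorem 3.** *Let $\sigma<1/2$, and let $a\in(0,1/2]$ and $g$ satisfy*
$$\frac{1+2a}{1-a}<g<\gamma .$$
*There is $\underline v<c$, depending only on $\sigma,g,c$, with the following property. For every $v_2\in(\underline v,c)$ and $\eta>0$ there is a constant $C$ such that, for all large $n$, some scheme satisfies:*

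1. *$B\le Cn^{1+2a-g(1-a)}$, which tends to zero, and the realized total payment never exceeds $C$;*
2. *$W\ge n^{1+2a}/C$;*
3. *with probability at least $1-\eta$, every $p_{ij}$ lies between $n^{a-1}/C$ and $Cn^{a-1}$.*

A suitable $g$ exists exactly when $a<(1-2\sigma)/(1+\sigma)$. So for $1/5\le\sigma<1/2$, no smaller exponent than that of Section 3.1 is valid for all $v_2<c$.

For $\sigma<1/5$ we may take $a=1/2$. In the event of part 3, the network then lies between two Erdős–Rényi graphs whose link probabilities are constant multiples of $n^{-1/2}$. Both have diameter three asymptotically almost surely (Bollobás, 2001, Corollary 10.12). Hence so does our network, just as in the high-intensity regime of Golub and Livne.

**Corollary 1.** *Let $\sigma<1/5$ and $\varepsilon>0$. For every $v_2$ sufficiently close to $c$ and every sufficiently small $\delta>0$, there is $C$ such that, for all large $n$,*
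$$C^{-1}n^{(5-1/\sigma)/2}\le P_n(\delta)\le C\,n^{(5-1/\sigma)/2+\varepsilon}.$$

The scheme is a ladder of intensities, each rung lower than the last by a factor $L$. The platform draws a rung and invites a random set of agents to a gathering. Half of them, the juniors, are told to play that rung. The seniors are told to play the rung above.

An agent does not know whether she is a junior at one gathering or a senior at the next. As a junior she would like to socialize more, because seniors are valuable friends. As a senior she would like to socialize less. Juniors have more control over links, so for $v_2$ near $c$ one gathering can support the next even if the next has almost $L^\gamma$ times the expected stakes. Only the seniors at the top are paid.

This explains the constant $1/5$. Tipping requires stakes of order $n^2$ at $\xi\approx n^{-1/2}$, which is the full capacity $\xi^{-4}$. Going up the ladder, the stakes required fall like $\xi^{-\gamma}$ and capacity falls like $\xi^{-4}$. The ladder fits when $\gamma>4$, that is, when $\sigma<1/5$.

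One difficulty remains: agents left out of a small gathering would like to join it. We give them low recommendations that usually mean something else, namely that the entire population is socializing at a low level. The ladder must therefore continue downward, well past the rung at which everyone is invited.

## 5 Extensions

### 5.1 Public Announcements

Call a scheme *public* if compliance remains an equilibrium when the whole recommended profile is announced.

**Proposition 1.** *For every $\sigma\in(0,1]$ and $\delta>0$ there is $\delta'>0$ such that, for all large $n$, every public scheme with $W\ge\delta n^2$ has $B\ge\delta'n^2$.*

Thus both instruments in Theorem 3 are needed. Without money tipping is impossible, and without privacy it costs order $n^2$.

### 5.2 Committed Agents

In Theorem 3, money serves only to hold the top seniors to their recommendation. Suppose instead that they are committed to that intensity. The same play is then a Bayesian equilibrium with no payments. So for $\sigma<1/5$ and $v_2$ near $c$, a vanishing probability that boundedly many agents are committed can, under a suitable information structure, raise welfare from order $n$ to order $n^2$.

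## 6 Concluding Remarks

Within the CES family with $\sigma\le1$, the inefficiency found by Golub and Livne survives every budget of size $o(n^2)$, throughout $c/2<v_2<c$, if and only if $\sigma\ge1/5$. Symmetric equilibrium networks look the same on both sides of this boundary, so they do not reveal how costly an intervention will be.

We have not determined how far below $c$ cheap tipping extends. The interval delivered by our proof is narrow, and Theorem 2 shows that the true one must shrink to nothing as $\sigma$ rises to $1/5$. Its size for small $\sigma$ remains open.

## Appendix

Constants $C$ may change from line to line and never depend on $n$ or the scheme. We take $n$ large throughout; for bounded $n$, Theorem 1 is trivial. Auxiliary symbols are local to each theorem and its lemma.

**Marginal Utilities and Deviations.** The function $p$ is symmetric, concave, homogeneous of degree one, and at least $\min(x,y)$. Its derivative in the first argument is
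$$p'(x,y)=\tfrac12\big(p(x,y)/x\big)^{1+\gamma}.\tag{1}$$
For $\gamma>0$, put $\lambda=2^{1/\gamma}$. Then
$$p\le\lambda\min(x,y),\qquad p'\le\lambda,\qquad p'(x,y)\ge\tfrac12\ \text{ if }0<x\le y,\qquad \lim_{R\to\infty}p(R,1)=\lambda.\tag{2}$$
By monotonicity and homogeneity, $x_j\ge x_i>0$ implies $F_i\le F_j\le(x_j/x_i)F_i$. We also use the bounds
$$u_i\le v_1n-\tfrac c2F_i^2,\qquad \sum_iu_i\le v_1\sum_iF_i+v_2\sum_iF_i^2.\tag{3}$$

If $i$ plays $x'$ and $q_j=p(x',x_j)$, her utility is
$$(v_1-v_2)\sum_{k\ne i}q_k+v_2\sum_{k\ne i}\Big[1-(1-q_k)\prod_{l\ne i,k}(1-q_lp_{lk})\Big]-\frac c2\Big(\sum_{k\neq i}q_k\Big)^2.\tag{4}$$
Its derivative in $q_j$ is
$$m_{ij}=v_1-v_2+v_2\prod_{l\ne i,j}(1-q_lp_{lj})+v_2\sum_{k\ne i,j}p_{jk}(1-q_k)\prod_{l\ne i,j,k}(1-q_lp_{lk})-c\sum_{k\ne i}q_k.\tag{5}$$

Fix $t\in(0,1/2]$. Agent $i$ *shrinks* if she plays $(1-t)x_i$. Her gain from shrinking is $G_i=\sum_jG_{ij}$, where
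$$G_{ij}=-\int_{(1-t)x_i}^{x_i}p'(x',x_j)\,m_{ij}\,dx',$$
and $G_{ij}=0$ if $x_ix_j=0$. Along this move, $m_{ij}\le v_1+v_2F_j-c(1-t)F_i$. By (1), $p'(x',x_j)$ lies between $p'(x_i,x_j)$ and $(1-t)^{-1-\gamma}p'(x_i,x_j)$. With $\hat c=(1-t)c$ and $\hat v_r=(1-t)^{-1-\gamma}v_r$, we get
$$G_{ij}\ge t\,x_i\,p'(x_i,x_j)\,\big(\hat cF_i-\hat v_1-\hat v_2F_j\big).\tag{6}$$

Finally, payments are nonnegative. So an agent's expected gain in $u_i$, from any possibly random deviation based on her own recommendation, is at most her expected payment. *The sum of these unilateral gains over all agents is therefore at most $B$.*

**Proof of Theorem 1.** Let $d=v_1/(c-v_2)$. For $\gamma>1$ we need the following lemma, which is proved afterward.

**Lemma 1.** *Let $\gamma>0$. There are constants $\kappa,R,C>0$ such that, in every scheme, the probability that some agent has both $x_j\ge R/n$ and $F_j\le(1+\kappa)d$ is at most $CB$.*

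Take $\kappa$ from the lemma, or $\kappa=1$ if $\gamma=0$, and put $d'=(1+\kappa)d$. Choose $t$ so small that $\hat c>\hat v_2$ and $\hat d:=\hat v_1/(\hat c-\hat v_2)<d'$.

Let agent $i$ shrink with probability $x_i^\gamma$. By (1), $x_i^{1+\gamma}p'(x_i,x_j)=p_{ij}^{1+\gamma}/2$, which is symmetric in $i$ and $j$. Writing $\bar F_{ij}=(F_i+F_j)/2$, we obtain from (6)
$$B\ge\frac{t(\hat c-\hat v_2)}2\,\mathbb E\sum_{i\ne j}p_{ij}^{1+\gamma}\big(\bar F_{ij}-\hat d\big).$$
Call a pair *light* if $\bar F_{ij}\le d'$. Since $\bar F_{ij}-\hat d\ge(1-\hat d/d')\bar F_{ij}-\hat d\,\mathbf 1_{\text{light}}$,
$$\mathbb E\sum_{i\ne j}p_{ij}^{1+\gamma}F_i\le CB+C\,\mathbb E\sum_{\text{light}}p_{ij}^{1+\gamma}.\tag{7}$$

Light pairs lie within $V=\{i:F_i\le2d'\}$. Order $V$ by decreasing intensity, with first member $i_0$. Then
$$\sum_{i,j\in V,\ j<i}p_{ij}^2\le\sum_{i\in V\setminus\{i_0\}}p_{ii_0}F_i\le(2d')^2.\tag{8}$$
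If $\gamma\le1$, Hölder's inequality and (8) give $\sum_{\text{light}}p_{ij}^{1+\gamma}\le Cn^{1-\gamma}$.

If $\gamma>1$, this sum is always at most $C$, by (8). Outside the event of Lemma 1, each light pair has a member with intensity below $R/n$. Then $p_{ij}\le\lambda R/n$, and the sum is at most $Cn^{1-\gamma}$.

In both cases the right side of (7) is at most $C(B+n^{1-\gamma})$. By Jensen's inequality, $\sum_jp_{ij}^{1+\gamma}\ge n^{-\gamma}F_i^{1+\gamma}$, and the theorem follows. ∎

**Proof of Lemma 1.** Choose constants in the following order:

- $A$, such that $v_2e^{-4d}(A-3d)/2-3cd\lambda\ge1$;
- $\beta\in(0,1/2)$, defined by $1-2\beta=\big(1+(d/(5\lambda A))^\gamma\big)^{-1/\gamma}$;
- $\kappa=\beta/6$, $y=(1+3\kappa)d/\lambda$, and $h=\min\{d/\lambda,\ \beta v_1/(8c\lambda)\}$;
- $R\ge y+h$, such that $p(R,y)\ge(1+2\kappa)d$, which is possible by (2).

Call $i$ *shy* if $x_i<y/n$. Consider the deviation in which a shy agent adds $h/n$ to her intensity, and let $\Delta_{ij}$ be the resulting increase in $p_{ij}$. By (2), $\Delta_{ij}\le\lambda h/n$, and $\Delta_{ij}\ge h/(2n)$ when $x_j\ge(y+h)/n$. Along the move, each $q_j\le3d/n$ and $\sum_jq_j\le F_i+\lambda h$. Fix a profile.

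*Case 1: $\sum_jF_j\ge An$.* Each product in (5), including its factor $1-q_k$, is at least $(1-3d/n)^n\ge e^{-4d}$. Hence $m_{ij}\ge v_2e^{-4d}F_j-3cd$. Agents with $x_j<(y+h)/n$ have $F_j\le3d$, so the other agents have total degree at least $(A-3d)n$. By the choice of $A$, each shy agent gains at least $h$.

*Case 2: $\sum_jF_j<An$.* If $k$ agents have intensity at least $5A/n$, then $k(k-1)\le n^2/5$. So at least $n/2+1$ agents have lower intensity. Since $p(y,5A)\le(1-2\beta)\lambda y$, every shy agent has
$$F_i\le(1-\beta)\lambda y\le(1-\beta/2)d .$$

Let agent 1 have the highest intensity. Then $\max_jF_j\le\lambda\sum_{k\ne1}x_k=O(\sqrt n)$, because $x_kx_l\le p_{kl}$ gives $(\sum_kx_k)^2\le An+n$. Each product in (5) is therefore at least
$$\pi:=1-(3d/n)\big(1+\max_jF_j\big)=1-o(1).$$
For shy $i$ it follows that
$$m_{ij}\ge v_1-(c-v_2)F_i-c\lambda h-o(1)+v_2\pi(F_j-F_i)\ge\frac{\beta v_1}4+v_2\pi(F_j-F_i).$$

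We claim that $\sum_{i\text{ shy}}\sum_j\Delta_{ij}(F_j-F_i)\ge0$. If $j$ is not shy, then $F_j\ge F_i$. If both are shy and $x_i\le x_j$, then $F_j\ge F_i$ and $\Delta_{ij}\ge\Delta_{ji}$. The latter holds by concavity and symmetry, since $(x_i+h/n,\,x_j)$ is a convex combination of $(x_i,\,x_j+h/n)$ and its mirror image. This proves the claim. The total gain is thus at least $(\beta v_1/4)\sum_{i\text{ shy}}\sum_j\Delta_{ij}$.

In both cases the total gain is nonnegative. Now suppose that some $j$ has $x_j\ge R/n$ and $F_j\le(1+\kappa)d$. Every other agent who is not shy contributes at least $(1+2\kappa)d/n$ to $F_j$. So at least $\kappa n/2$ agents are shy, and each has $\Delta_{ij}\ge h/(2n)$. In either case the total gain is then at least a positive constant. Its expectation is at most $B$, which proves the lemma. ∎

**Proof of Theorem 2.** For $\gamma=0$, Theorem 1 and (3) give $W\le C(n+B)$. So let $\gamma>0$ and $W\ge\delta n^2$.

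*Step 1: many agents are active.* By (3), $\mathbb E\sum_iF_i^2\le Cn^2$, and hence $\mathbb E\sum_iF_i\le Cn^{3/2}$. An agent with $x_i<\zeta/\sqrt n$ has
$$u_i\le v_1\sum_jp_{ij}(1+F_j)\le v_1\lambda\zeta n^{-1/2}\Big(n+\sum_jF_j\Big).$$
Such agents contribute at most $C\zeta n^2$ to $W$. Fix $\zeta$ so that this is at most $\delta n^2/2$. The expected number of agents with $x_i\ge\zeta/\sqrt n$ is then at least $\alpha n$, where $\alpha=\delta/(2v_1)$. This step is valid for every $\gamma>0$.

*Step 2: the deviation.* If $\gamma<4$, let $g=\gamma$. Otherwise use the hypothesis to choose $g\in[3,4)$ with $24(\gamma-g)v_2<c-v_2$. Put $\varepsilon=\gamma-g$, and choose $t$ so that $\hat c>(1+24\varepsilon)\hat v_2$.

Let $T>S>\zeta$ be constants to be fixed at the end. Below, $C$ does not depend on them, although $o(\cdot)$ terms may. Call $j$ a *hub* if $x_j>T/\sqrt n$, and let $H$ be the number of hubs. Since $\sum_iF_i^2\ge(H-1)_+^3T^2/n$, the inequalities of Jensen and Cauchy–Schwarz give
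$$\mathbb EH\le CnT^{-2/3},\qquad \mathbb E\sum_{j\text{ hub}}F_j\le Cn^{3/2}T^{-1/3}.\tag{9}$$
Let each non-hub $i$ shrink with probability $(x_i\sqrt n/T)^g$. With $\nu=n^{2-g/2}$, we have
$$T^g\,\frac B{n^2}\,\nu\ \ge\ \mathbb E\sum_{i\text{ non-hub}}\ \sum_jx_i^gG_{ij}.\tag{10}$$

*Step 3: links between non-hubs.* Number the non-hubs of positive intensity so that $x_1\ge x_2\ge\cdots$. Sums in this step run over these agents. Put $w_i=x_i^{1+g}$ and
$$b_{ij}=w_i\,p'(x_i,x_j)=\tfrac12x_i^{-\varepsilon}p_{ij}^{1+\gamma}.$$
We claim that
$$\sum_{i\ne j}b_{ij}F_j\le(1+24\varepsilon)\sum_{i\ne j}b_{ij}F_i+o(\nu).\tag{11}$$
For $\varepsilon=0$ this follows from symmetry. Otherwise, for $j<i$, write $\ell=x_j/x_i$. Then $0\le b_{ij}-b_{ji}=b_{ij}(1-\ell^{-\varepsilon})\le\lambda\varepsilon w_i\log\ell$. There are two cases.

- If $\ell\le(i/j)^{2/5}$, then $w_iF_j\log\ell\le w_iF_i\ell^2\le w_iF_i(i/j)^{4/5}$. Summing over $j<i$ gives at most $5i\,w_iF_i$.
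- If $\ell>(i/j)^{2/5}$, then $w_iF_j\log\ell\le w_jF_j\ell^{-g}\le w_jF_j(j/i)^{6/5}$. Summing over $i>j$ gives at most $5j\,w_jF_j$.

Since $b_{ij}\ge w_i/2$ for $j<i$, it follows that
$$\sum_{i\ne j}b_{ij}(F_j-F_i)\le10\lambda\varepsilon\sum_ii\,w_iF_i\le20\lambda\varepsilon\sum_{i\ne j}b_{ij}F_i+10\lambda\varepsilon\sum_iw_iF_i .$$
Here $20\lambda<24$ because $\gamma\ge4$, and $\sum_iw_iF_i=O(n^{1-g/2})$. This proves (11).

Let $Z$ count the agents with $\zeta\le x_i\sqrt n\le T$. By Step 1 and (9), $\mathbb EZ\ge\alpha n/2$ when $T$ is large. Moreover,
$$\sum_{i\ne j}b_{ij}F_i\ge\tfrac14(Z-1)_+^3\,(\zeta/\sqrt n)^{2+g},\qquad \sum_{i\neq j}b_{ij}=o(\nu).$$
By (6), (11), and Jensen's inequality, these links contribute at least $(c_0-o(1))\nu$ to (10), where $c_0>0$ does not depend on $S$ or $T$.

*Step 4: links to hubs from agents with $x_i\le S/\sqrt n$.* Here $G_{ij}\ge-p_{ij}(v_1+v_2F_j)$ and $p_{ij}\le\lambda S/\sqrt n$. By (9), these links contribute at least $-\big(CS^{1+g}T^{-1/3}+o(1)\big)\nu$.

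*Step 5: links to hubs from the remaining non-hubs.* Choose $R\ge1$ with $\hat c\,p(R,1)\ge v_2\lambda$, and let $V_i=\{k\ne i:x_k\ge x_i/R\}$. For $k\ne i$ outside $V_i$ we have $v_2p_{jk}\le v_2\lambda x_k\le\hat c\,p_{ik}$. So the benefit term for such a $k$ in (5) is covered by its cost term.

Put $\tau_k=\sum_{l\ne i,k}p_{il}p_{lk}$. Along the move $q_l\ge p_{il}/2$, and therefore
$$m_{ij}\le v_1+v_2\sum_{k\in V_i\setminus\{j\}}p_{jk}\,e^{-(\tau_k-1)/2}.$$
The right side is nonnegative and $q_j$ falls by at most $p_{ij}$. Hence
$$-\sum_{j\text{ hub}}G_{ij}\le v_1F_i+v_2\sum_{k\in V_i}\tau_ke^{-(\tau_k-1)/2}\le v_1F_i+C\sum_{k\in V_i}e^{-\tau_k/4}.$$
For $k\in V_i$ we have $\tau_k\ge(|V_i|-1)x_i^2/R^2$. The last sum is thus at most $Cx_i^{-2}\exp\big(-|V_i|x_i^2/(8R^2)\big)$.

The agent with the $r$-th highest intensity has $|V_i|\ge r-1$. Multiplying by $x_i^g$ and summing over agents with $x_i\in[s,2s)$, where $s\le1$, therefore gives at most
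$$Cs^{g-2}\sum_{r\ge0}e^{-rs^2/(8R^2)}\le Cs^{g-4}.$$
Since $g<4$, summing over $s=2^mS/\sqrt n$ for $m\ge0$ gives at most $CS^{g-4}\nu$. The terms $v_1x_i^gF_i$ have expected total $O(n^{3/2-g/2})=o(\nu)$.

Combining Steps 3–5 in (10),
$$T^gB/n^2\ge c_0-CS^{g-4}-CS^{1+g}T^{-1/3}-o(1).$$
Choose $S$ large and then $T$ large. The right side exceeds $c_0/2$ for all large $n$. ∎

**Proof of Theorem 3.** Note that $\gamma>g>1$.

*Step 1: limiting payoffs.* If an agent told $\xi$ plays $x'$, describe her choice by $z=p(x',\xi)/\xi\in[0,\lambda)$. Compliance is $z=1$. Her probability of linking to an agent who plays $\ell\xi$ is $\xi\psi_\ell(z)$, where
$$\psi_\ell(z)=z(1+\rho z^\gamma)^{-1/\gamma},\qquad \rho=(\ell^{-\gamma}-1)/2>-\tfrac12 .$$
Differentiating,
$$\psi_\ell'=(1+\rho z^\gamma)^{-1-1/\gamma},\qquad \psi_\ell''=-(1+\gamma)\rho z^{\gamma-1}(1+\rho z^\gamma)^{-2-1/\gamma}.\tag{12}$$
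With $\mu_\ell=p(1,\ell)=\psi_\ell(1)$, define
$$H_\ell(z)=v_2\big[z(1+\mu_\ell)+\psi_\ell(z)(\mu_\ell+\ell)\big]-\frac c2\big(z+\psi_\ell(z)\big)^2 .$$
In particular, $H_1(z)=4v_2z-2cz^2$. By (12), $\psi_\ell$ tends to the identity in $C^2[0,\lambda]$ as $\ell\to1$. We can therefore fix $L>1$ such that
$$H_\ell''\le-c\ \text{ on }[0,\lambda]\quad\text{for }\ell\in\{1/L,1,L\}\text{ and all }v_2\in[0,c].\tag{13}$$

Put $A=H_L'(1)$ and $A'=H_{1/L}'(1)$. At $v_2=c$ we have $H_\ell'(1)=c\,\mu_\ell^{1+\gamma}(\ell-1)$. Since $\mu_{1/L}=\mu_L/L$, this gives $A>0$ and $A'=-L^{-2-\gamma}A$. Because $g<\gamma$, continuity yields $\underline v\in(c/2,c)$ such that
$$A'<0<A+L^{2+g}A'\qquad\text{for all }v_2\in(\underline v,c).\tag{14}$$
Fix such a $v_2$.

*Step 2: the ladder.* Let $\varepsilon>0$ be small. In the rest of the proof and in Lemma 2, constants $C$ and those in $O(\varepsilon)$ are independent of $\varepsilon$, $n$, and the rung. Define the size and degree scale of a gathering at intensity $\xi\le1$ by
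$$N(\xi)=\min\{n,\ \varepsilon\xi^{-1/(1-a)}\},\qquad D(\xi)=\xi N(\xi).$$
Thus $N(\xi)=n$ exactly when $\xi\le\xi^*:=(\varepsilon/n)^{1-a}$. The function $D$ increases up to $\xi^*$, where it equals $D^*=\varepsilon^{1-a}n^a$, and decreases afterward.

The rungs are $\xi_k=\xi_0L^{-k}$. Write $N_k=N(\xi_k)$ and $D_k=D(\xi_k)$. Choose $\xi_0\le1/2$, independent of $n$, such that $\varepsilon\xi_1^{-a/(1-a)}\ge L/\varepsilon^2$. For large $n$, the left side equals $D_1$. The last rung $\xi_K$ is the highest one not exceeding $\varepsilon D_1/n$. Using $a\le1/2$, we have
$$D_k\ge1/\varepsilon,\qquad \xi_kD_k\le\varepsilon\qquad(1\le k\le K).\tag{15}$$

For each $k\in\{1,\dots,K\}$ there are two gatherings, each with $\lceil N_k\rceil$ guests split as evenly as possible into two halves.

- In the *mixed* gathering, one half (the juniors) is told $\xi_k$ and the other (the seniors) is told $\xi_{k-1}$.
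- In the *flat* gathering, all guests are told $\xi_k$.

Roles are assigned uniformly at random. Any remaining agents are *outsiders*, and are told the highest rung not exceeding $\varepsilon D_k/n$. Outsiders exist only if $\xi_k>\xi^*$. Their rung is then at most $\varepsilon\xi^*$, and its index lies in $(k,K]$.

Define $b>0$ by $ab=g(1-a)-1-2a$, and set
$$\omega_k=\begin{cases}(D_k/D^*)^b&\text{if }\xi_k\ge\xi^*,\\[2pt](\xi^*/\xi_k)^{2+g}&\text{if }\varepsilon\xi^*\le\xi_k\le\xi^*,\\[2pt]\varepsilon^{-2-g}\big(D_k/(\varepsilon D^*)\big)^b&\text{if }\xi_k\le\varepsilon\xi^*.\end{cases}$$
Mixed gathering $k$ has weight $\omega_k$, and flat gathering $k$ has weight $s_k\omega_k$. The numbers $s_k\in(0,\bar s]$, where $\bar s=A/(c-v_2)$, are chosen in Step 3. The platform draws one gathering with probability proportional to its weight.

Let $S_k=\omega_kN_kD_k^2$ be the stakes at rung $k$. Substitution gives $S_k=n(D^*)^2(\xi^*/\xi_k)^g$ when $\xi_k\ge\varepsilon\xi^*$. Below that level, stakes fall as the intensity falls. So, with $S_{K+1}=0$,
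$$r_k:=L^2S_{k+1}/S_k\in[0,L^{2+g}].\tag{16}$$

*Step 3: compliance.* Let $I=[p(1/2,1),\,p(2,1)]$. This is a compact subinterval of $(0,\lambda)$, has $1$ in its interior, and is feasible for every agent. For functions of $z$, put
$$\|f\|=\sup|f|+\sup_I\big(|f'|+|f''|\big),$$
where the first supremum runs over all feasible $z$.

**Lemma 2.** *In a gathering of index $k$, every agent's utility, as a function of her $z$, satisfies $\|u_i\|\le CD_k^2$. If she is a guest told $\xi$ and the other half is told $\ell\xi$, then $\|u_i-(N_k\xi/2)^2H_\ell\|\le C\varepsilon D_k^2$.*

Let $U_k(z)$ be the weighted sum, over gatherings, of the utilities of the agents told $\xi_k$, each evaluated at her own unilateral choice $z$. By symmetry, $U_k$ is a positive multiple of an agent's expected utility conditional on being told $\xi_k$.

We first bound the part of $U_k$ that comes from outsiders. Suppose the outsiders of index $j$ are told $\xi_k$. Then $j<k$, $N_k=n$, and $\varepsilon D_j/L<D_k\le\varepsilon D_j$. Above $\xi^*$ the $D_j$ form a geometric sequence, so at most $C$ indices $j$ qualify. Also $\omega_j\le L^b\varepsilon^{2+g}\omega_k$. Provided $s_j\le\bar s$, Lemma 2 bounds the norm of the contribution from index $j$ by
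$$C\omega_jnD_j^2\le C\varepsilon^gS_k\le C\varepsilon S_k.$$

For $k\ge1$, an agent told $\xi_k$ has three other roles: junior at mixed gathering $k$, senior at mixed gathering $k+1$, and guest at flat gathering $k$. Lemma 2 gives
$$8U_k/S_k=H_L+r_kH_{1/L}+2s_k\big(H_1+O(\varepsilon)\big)+O(\varepsilon).\tag{17}$$
The errors are measured in $\|\cdot\|$ and do not depend on $s_k,\dots,s_K$.

Choose $s_1,\dots,s_K$ in that order so that $U_k'(1)=0$. This requires
$$s_k=\frac{A+r_kA'+O(\varepsilon)}{8(c-v_2)+O(\varepsilon)}.$$
By (14) and (16), this number lies in $(0,\bar s]$ for small $\varepsilon$, which closes the induction.

By (13) and (17), $U_k$ is strictly concave on $I$, so $z=1$ is its maximizer there. The function $H_L+r_kH_{1/L}+2s_kH_1$ has second derivative at most $-c$ everywhere and derivative $O(\varepsilon)$ at $1$. So for every feasible $z$,
$$8\big(U_k(1)-U_k(z)\big)/S_k\ge\frac c2(z-1)^2-C\varepsilon.\tag{18}$$
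For small $\varepsilon$ this is positive outside $I$. An agent told $\xi_k$ with $k\ge1$ therefore strictly prefers to comply, with no payment.

The recommendation $\xi_0$ occurs only in mixed gathering $1$. By Lemma 2, a reward of $2CD_1^2$ for following it secures compliance. We have constructed a scheme.

*Step 4: accounting.* Let $k^*$ be the index with $\xi_{k^*}\in(\varepsilon\xi^*/L,\ \varepsilon\xi^*]$, and let $\Omega$ be the total weight. Summing geometric series gives
$$L^{-b}\varepsilon^{-2-g}\le\omega_{k^*}\le\Omega\le C\varepsilon^{-2-g}.$$
The same sums show that the rung drawn lies outside $[\varepsilon^2\xi^*,\xi^*]$ with probability at most $C(\varepsilon^{2+g}+\varepsilon^b)$. Fix $\varepsilon$ small enough for Step 3 and for this to be at most $\eta$. When the rung lies in that interval, everyone is a guest and every $p_{ij}\in[\varepsilon^2\xi^*,L\xi^*]$. This proves part 3.

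The numbers $N_1$ and $D_1$ do not depend on $n$, so the total payment is bounded. It is made with probability $\omega_1/\Omega$, which is of order $n^{-ab}$. This proves part 1.

Finally, $U_k(0)=0$, so (18) gives $U_k(1)\ge cS_k/32$ for $k\ge1$ and small $\varepsilon$. Also $U_0(1)\ge-CS_1$. Hence
$$W=\frac1\Omega\sum_{k=0}^KU_k(1)\ge\frac{cS_{k^*}}{32\,\Omega}-\frac{CS_1}\Omega .$$
The first term is of order $n^{1+2a}$ and the second tends to zero. This proves part 2. ∎

**Proof of Lemma 2.** On $I$, the quantity $1+\rho z^\gamma$ is bounded away from zero, uniformly in $\rho>-1/2$. So (12) gives $|\psi_\ell'|+|\psi_\ell''|\le C\psi_\ell$ on $I$, uniformly in $\ell>0$. Since $q_j\le\lambda x_j$ under any deviation, $\|q_j\|\le Cx_j$.

In a gathering of index $k$, all intensities are at most $L\xi_k$ and they sum to at most $CD_k$. The outsiders' intensities sum to at most $\varepsilon D_k$.

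Put $Q=\sum_jq_j$ and $\tilde F_j=\sum_{l\ne i,j}p_{jl}$. Rewrite (4) as
$$u_i=v_2\sum_jq_j\tilde F_j-\frac c2Q^2+v_1Q-v_2\sum_{l\ne i}E_l,\qquad E_l=\sum_{j\ne i}y_{jl}-1+\prod_{j\ne i}(1-y_{jl}),$$
where $y_{ll}=q_l$ and $y_{jl}=q_jp_{jl}$ for $j\ne l$.

Regard $E_l$ as a function of the numbers $y_{jl}\in[0,1]$. It lies between $0$ and $(\sum_jy_{jl})^2/2$. Its first partial derivatives lie in $[0,\sum_jy_{jl}]$, and its second partial derivatives lie in $[0,1]$. By the chain rule and $p_{jl}\le\lambda x_l$,
$$\|E_l\|\le C\Big(\sum_j\|y_{jl}\|\Big)^2\le Cx_l^2D_k^2 .$$
By (15), the last two terms of $u_i$ therefore have norm at most $CD_k+C\xi_kD_k^3\le C\varepsilon D_k^2$. The first two have norm at most $CD_k^2$, which proves the first claim.

For a guest, outsiders and rounding change $Q$ and each guest's $\tilde F_j$ by $O(\varepsilon D_k)$. Up to errors of this size,
$$Q=\frac{N_k\xi}2\big(z+\psi_\ell(z)\big),\qquad \tilde F_j=\frac{N_k\xi}2\cdot\begin{cases}1+\mu_\ell&\text{for }j\text{ in her half},\\ \mu_\ell+\ell&\text{for }j\text{ in the other half}.\end{cases}$$
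The terms $q_j\tilde F_j$ with $j$ an outsider have total norm $O(\varepsilon D_k^2)$. Substitution proves the second claim. ∎

**Proof of Corollary 1.** If $W\ge\delta n^2$, then (3) shows that $\mathbb E[n^{-1}\sum_iF_i^2]\ge n/C$. By Jensen's inequality, $\mathbb E[n^{-1}\sum_iF_i^{2+\gamma}]\ge n^{1+\gamma/2}/C$. Theorem 1 then gives $B\ge n^{2-\gamma/2}/C$, and $2-\gamma/2=(5-1/\sigma)/2$. For the upper bound, apply Theorem 3 with $a=1/2$ and $\max\{4,\gamma-2\varepsilon\}<g<\gamma$. ∎

**Proof of Proposition 1.** Theorem 2 covers $\gamma=0$, so let $\gamma>0$. By (3), the announced profile has $\sum_iu_i\ge\delta n^2/2$ with probability at least $\delta/(2v_1)$. Deviations may now depend on the whole profile. It therefore suffices to find gains totaling a constant times $n^2$ at each such profile.

Number the agents by decreasing intensity. Step 1 of the proof of Theorem 2, applied to this profile, gives $\sum_iF_i^2\le Cn^2$. It also gives constants $\alpha,\zeta>0$ with $x_i\ge\zeta/\sqrt n$ for $i\le\alpha n$.

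Choose $t$ and $\theta>1$ with $\hat c>\theta\hat v_2$. For a small $\eta>0$, put
$$\alpha_0=\alpha,\qquad \alpha_{k+1}=\eta\alpha_k^2,\qquad f_k=F_{\lfloor\alpha_kn\rfloor}/\sqrt n .$$
Then $f_k\ge f_0\ge\alpha\zeta/2$. Fix $K$ with $c(\theta^K\alpha\zeta/2)^2/2\ge v_1+1$.

Suppose $f_{k+1}>\theta f_k$ for all $k<K$. By (3), each of the first $\lfloor\alpha_Kn\rfloor$ agents has $u_i\le-n$, and so gains at least $n$ by playing zero.

Otherwise $f_{k+1}\le\theta f_k$ for some $k<K$. Take $i$ with $\alpha_kn/2<i\le\alpha_kn$, and put $\kappa=(\hat c-\theta\hat v_2)\alpha\zeta/4$. The bracket in (6) is at least $\kappa\sqrt n$ for $j>\alpha_{k+1}n$, and at least $\kappa\sqrt n-\hat v_2F_j$ for the other $j$. By (2) and the Cauchy–Schwarz inequality,
$$G_i\ge t\,x_i\Big[\frac{i-1}2\,\kappa\sqrt n-\lambda\hat v_2\sum_{j\le\alpha_{k+1}n}F_j\Big]\ge t\,x_i\,\alpha_k\,n^{3/2}\Big(\frac\kappa5-C\sqrt\eta\Big).$$
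For small $\eta$ this is at least a positive constant times $n$, and it holds for a constant fraction of the agents. ∎
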